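# The depletion phase of mean-field transformers: long-time alignment and the emergence of attention sinks

Claude

*Autonomous unpublished manuscript*

## Abstract

At large inverse temperature $\beta$, self-attention first drives the $N$ tokens of a prompt onto the dominant eigenspace of $VK^\top Q$. This alignment is known to last up to a depth of order $\log\beta$. We describe what follows it for generic weights in fixed dimension $d$. The aligned tokens are held in place by an exponentially shrinking minority that has not yet aligned. The entropy of attention decreases linearly in depth at an explicit rate $\kappa$, and near depth $\kappa^{-1}\log N$ attention condenses on a small set of sinks.

A single layer needs $\beta\asymp N^{2/(d-1)}$ to become selective. With depth, any small power $\beta=N^\theta$ produces $N^{O(\theta)}$ sinks for almost all weights when $d\ge3$. If the leftmost eigenvalue of $VK^\top Q$ is real, polylogarithmic $\beta$ suffices. For an open set of weights in every dimension, the critical order is exactly $\beta\asymp\log N$, and the mean-field aligned state lasts for a time of order exactly $\beta$. For an open set of weights on the circle, we also identify the limiting dynamics on that timescale.

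## 1 Introduction

The tokens in a deep transformer can be modeled as interacting particles on a sphere, with depth playing the role of time [11, 17]. Long-context models increase the inverse temperature $\beta$ with the number $N$ of tokens, typically like a power of $\log N$ [15, 16]. Bruno, Pasqualotto and Agazzi [4] studied the joint limit $N,\beta\to\infty$ and discovered an *alignment phase*. On bounded time intervals the tokens follow a linear transport equation, which carries them to the dominant eigenspace $E_{\max}$ of $VK^\top Q$.

The later phases in [4] require the weights to act as scalars on $E_{\max}$, and they assume that the tokens start exactly on this space. The stability of $E_{\max}$ at finite $\beta$, and the long-time behavior for general weights, are left open there.

We address both questions. For generic weights, a token in $E_{\max}$ attends to a part of the sphere that alignment is emptying. Its motion therefore depends on an exponentially small part of the token measure, which Wasserstein estimates do not see. We control this part in relative terms.

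**Contributions.**

1. For almost all weights in dimension $d\ge3$, alignment outlasts every multiple of $\log\beta$. If the leftmost eigenvalue of $VK^\top Q$ is real, it lasts for a power of $\beta$. For finitely many tokens these statements hold up to depth about $\kappa^{-1}\log N$ (Theorem 3.2).
2. During this *depletion phase* the attention entropy is $\log N-\kappa t-\frac{d-1}{2}\log\beta+O(1)$. When it approaches zero, a small common set of tokens receives almost all the attention (Corollary 3.4).
3. For an open set of weights in every dimension, the mean-field aligned state survives until a time of order $\beta$ and is then left. For these weights, sinks form as soon as $\beta\ge C\log N$, which is the optimal order (Theorem 3.5).
4. For an open set of weights on the circle, we find the exact exit time and the subsequent motion, a slow slide towards the top eigenvector of $V$ (Theorem 3.7).

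Each result follows one trajectory from its initial data, without restarting between phases.

**Related works.** Besides [4], the closest work is by Alcalde, Bungert, Riedl and Roith [1]. For the mean-field equation they bound the distance to the limiting dynamics by a multiple of $\sqrt{\log\beta/\beta}\,e^{Ct}$. This proves alignment up to time $c\log\beta$. They also observe numerically a later passage to an eigenspace of $V$, whose stability is studied in [2]. Our results show that, for generic weights, such a passage cannot occur on the timescale $\log\beta$. Long-time joint limits for Gaussian attention on $\mathbb R^d$ are obtained in [8].

For one layer with independent keys on the sphere, the critical scale is $\beta\asymp N^{2/(d-1)}$ [3]. Logarithmic scales arise for configurations with a prescribed score gap [6, 15] and for Gaussian scores [12]. A dynamical condensation of attention is reported in [9] for $d\asymp N$, and leading tokens appear in [10] for fixed $N$ without normalization. The term *attention sink* comes from the empirical work [18].

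From [4] we take the expression of derivatives of the field through cumulants, and the use of a continuation argument. Our averaging lemma is inspired by velocity averaging [13] and by the use of iterated flows in [7]. Our sampling lemma uses the classical entropy count for analytic functions [14].

## 2 Framework and notation

Fix $d\ge2$ and write $\mathbb S=\mathbb S^{d-1}$. The tokens $x_1,\dots,x_N$ are drawn independently from a density $\rho_0$. They evolve by $\dot x_i=v_t(x_i)$, where

$$
v_t(x)=P_xV\int y\,\nu_{t,x}(dy),\qquad \nu_{t,x}(dy)\propto e^{\beta\langle Qx,Ky\rangle}\mu_t(dy).\tag{SA}
$$

Here $\mu_t$ is their empirical measure, $\nu_{t,x}$ is a probability measure, and $P_x$ is the orthogonal projection onto $x^\perp$. We allow $N=\infty$. In that case $\mu_t$ solves $\partial_t\mu+\operatorname{div}(\mu v)=0$ with $\mu_0=\rho_0$, and statements about individual tokens and entropy are omitted.

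Set

$$
M=K^\top Q,\qquad A=VM,\qquad a(x)=|Mx|,\qquad Tx=\frac{Mx}{|Mx|}.
$$

The score of a key $y$ falls short of the best possible score by

$$
g(x,y)=a(x)-\langle Mx,y\rangle=\tfrac12a(x)|y-Tx|^2 .
$$

Thus $\nu_{t,x}=Z_t(x)^{-1}e^{-\beta g(x,\cdot)}\mu_t$ with $Z_t(x)\le1$. The limiting field of [4] is $\chi(x)=P_xVTx$. We denote its flow by $\Phi_t$ and put $\bar\mu_t=(\Phi_t)_\#\rho_0$. The spaces $E_{\max}$ and $E_{\min}$ are the real spectral subspaces of $A$ for the eigenvalues of largest and smallest real part.

The attention weights of a query $x$ are $p_j(t,x)=\nu_{t,x}(\{x_j(t)\})$, and their entropy is $H_t(x)=-\sum_jp_j\log p_j$. Since the scores are bounded, at every depth

$$
p_j(t,x)\le e^{2\|M\|\beta}/N.\tag{2.1}
$$

Hence attention can condense on $N^{o(1)}$ tokens only if $\beta\gtrsim\log N$.

Constants $c,C>0$ depend on the weights and on $\rho_0$, and may change between lines. Limits of random quantities are in probability.

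## 3 Main results

A token at $x$ reads the context near $Tx$. Generically $T$ does not preserve $E_{\max}$, so the aligned majority reads from tokens that are still in transit. These come from the repelling set $\Sigma=E_{\min}\cap\mathbb S$, and their share decays like $e^{-\kappa t}$. This supply can fail in two ways:

- at $t\approx\kappa^{-1}\log N$, almost no such tokens are left;
- at $t\asymp\beta$, their score advantage no longer compensates for their small mass.

### 3.1 The Depletion Phase

**Assumption 1.** The matrices $Q,K,V$ are invertible, and $\rho_0$ is positive and Lipschitz.

This is the setting of the alignment theorem in [4]. Let $\pi$ be the spectral projection onto $E_{\min}$.

**Assumption 2.**

- (a) $E_{\min}\ne\mathbb R^d$, and it corresponds to one simple real eigenvalue or one simple conjugate pair.
- (b) If $\pi MA^jx=0$ for $0\le j<d$, then $x=0$.
- (c) For every $y\ne0$, the vectors $y$ and $M^{-j}AM^jy$, $0\le j<d^2$, span $\mathbb R^d$.
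- (d) None of $M,M^2,\dots,M^{d^2+1}$ is a multiple of an orthogonal matrix.

**Lemma 3.1.** *Assumption 2 is an open condition. For $d\ge3$ it holds for almost every $(Q,K,V)$. For $d=2$ it holds for almost every triple such that $A$ has real eigenvalues.*

In the remaining case for $d=2$, $E_{\max}=\mathbb R^2$ and no collapse takes place.

Let $\lambda$ be the smallest real part of an eigenvalue of $A$. Define

$$
\kappa=\frac{\operatorname{tr}A-d\lambda}{\bar a}>0,
$$

where $\bar a$ is the average over $\sigma$ of $a(e^{\sigma A}\mathbf r/|e^{\sigma A}\mathbf r|)$ for $\mathbf r\in\Sigma$. If $\dim E_{\min}=1$, then $\bar a=|M\mathbf r|$.

Put $h(y)=\|\pi y\|$, using a Euclidean norm on $E_{\min}$ that is preserved by $e^{\sigma(A-\lambda)}$. We scale it so that $h$ is $1$-Lipschitz on $\mathbb R^d$. Note that $h$ vanishes on $E_{\max}$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, fix $k\ge1$, and set*

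$$
\bar t=\begin{cases}\beta^{1/(30d)}&\text{if }\dim E_{\min}=1,\\ k\log\beta&\text{if }\dim E_{\min}=2.\end{cases}
$$

*There are constants $C_*,C$, independent of $k$, such that the following holds for all sufficiently large $\beta$ and all $3\le N\le\infty$. With probability at least $1-1/N$, for every*

$$
0\le t\le t_*:=\min\Big\{\bar t,\ \frac{\log N-C_*\log(\beta\log N)}{\kappa}\Big\}
$$

*(with $t_*=\bar t$ if $N=\infty$):*

*(i) The field satisfies $\|v_t-\chi\|_\infty\le C\sqrt{(t+\log\beta)/\beta}$.*

*(ii) Whenever $h(Tx)\ge\beta^{-1/8}$,*

$$
\Big|H_t(x)-\Big(\log N-\kappa t-\frac{d-1}2\log\beta\Big)\Big|\le C\log\frac2{h(Tx)}.
$$

*(iii) The set $\mathcal S_t=\{j:h(x_j(t))\ge\beta^{-1/8}\}$ has at most $\beta^CNe^{-\kappa t}$ elements. If $t+1\le t_*$, then*

$$
\max_i\int_t^{t+1}\sum_{j\notin\mathcal S_t}p_j(s,x_i(s))\,ds\le C\beta^{-1/(16d)}.
$$

*Proof sketch.* A density fluctuation at scale $\beta^{-1/2}$ near $Tx$ creates a fluctuation of the same order near $x$. Taking absolute values in this feedback gives exponential growth, and so a horizon $c\log\beta$. We keep the signs. The linearized feedback integrates the fluctuation against Hermite polynomials of mean zero. After finitely many iterations, the relative motion of queries and keys averages these integrals over an open set of space-time, and they cancel.

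For finite $N$, we show that the flows generated by all possible token configurations have metric entropy at most $(\beta\log N)^C$. This gives a law of large numbers with small relative error in nearly empty regions. The full proof is in Appendix A. ∎

**Corollary 3.3.** *Let $\beta\to\infty$ with $t_*\to\infty$. For any $t_0\to\infty$,*

$$
\sup_{t_0\le t\le t_*}\int\operatorname{dist}(x,E_{\max})\,d\mu_t\to0.
$$

*If $\dim E_{\max}=1$, then also $\sup_{t\le t_*}W_1(\mu_t,\bar\mu_t)\to0$.*

**Corollary 3.4.** *Let $N\to\infty$, and suppose that either*

- *$\beta=N^\theta$ with $\theta>0$ small and fixed, or*
- *$\dim E_{\min}=1$ and $(\log N)^{31d}\le\beta\le N^{o(1)}$.*

*Then, at a depth $\kappa^{-1}\log N-O(\log\beta)$, one set of at most $\beta^C$ tokens receives a fraction $1-o(1)$ of the attention of every token, on average over a unit interval of depth. The constant $C$ does not depend on $\theta$.*

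*Proof.* In the first case take $k\ge1/(\kappa\theta)$. In both cases $t_*$ is the second term of the minimum. Apply (iii) at $t=t_*-1$. ∎

At $t=0$, the expression in (ii) vanishes at the one-layer critical scale $\beta=N^{2/(d-1)}$ of [3]. Depth replaces $N$ by the effective context length $Ne^{-\kappa t}$. Since entropy is nonnegative, the leading term $\kappa^{-1}\log N$ in $t_*$ cannot be increased.

**Remark.** Condition (c) fails if $M$ and $V$ commute. Condition (b) fails if $V$ preserves $E_{\max}$. The weights for which [4] derives a heat phase therefore lie in the exceptional null set.

### 3.2 Linear lifetime and logarithmic scaling

In this subsection $E_{\min}=\mathbb R\mathbf r$ and $E_{\max}=\mathbb R\mathbf e$, with $\mathbf r,\mathbf e$ unit vectors. We work in the regime

$$
\beta\to\infty,\qquad\text{and either }N=\infty\text{ or }\log\beta=o(\log N).\tag{R}
$$

Call an open set $\Omega=-\Omega\subset\mathbb S$ a *reservoir* if

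$$
\mathbf r\in\Omega,\qquad h>0\text{ on }\overline\Omega,\qquad \Phi_{-\tau}\Omega\subset\Omega\ \text{ for }\tau\ge0,\qquad T\overline\Omega\subset\Omega .
$$

Thus tokens in $\Omega$ come from $\Omega$ and read from $\Omega$. Define

$$
\Delta(x)=g(x,x),\qquad \Delta_\Omega(x)=\min_{y\notin\Omega}g(x,y),\qquad \Delta_\Omega^*=\min_{\overline\Omega}\Delta_\Omega>0.
$$

**Theorem 3.5.** *Let Assumptions 1 and 2 and (R) hold. Let $\Omega$ be a reservoir containing $T\mathbf e$, and put $\Delta_-=\min\{\Delta_\Omega^*,\Delta_\Omega(\mathbf e)\}>0$.*

*(i) Fix $\theta\in(0,1)$. Uniformly for $t\le\theta\kappa^{-1}\min\{\Delta_-\beta,\log N\}$, we have $W_1(\mu_t,\bar\mu_t)\to0$. For such $t$ and for $x$ in a fixed neighborhood of $\pm\mathbf e$,*

$$
H_t(x)=\log N-\kappa t+o(\log N),
$$

*and one set of at most $N^{1+o(1)}e^{-\kappa t}$ tokens carries $1-o(1)$ of every $\nu_{t,x}$.*

*(ii) Suppose that the line $\mathbb RM\mathbf e$ misses the convex hull of*

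$$
Y=\{y\in\mathbb S\setminus\Omega:g(\mathbf e,y)\le\Delta(\mathbf e)\}.
$$

*If $\Delta(\mathbf e)<\kappa s<\min\{\Delta_\Omega^*,\liminf\log N/\beta\}$, then for some $c>0$, with probability tending to one,*

$$
\max_{s\beta\le t\le s\beta+1}\int\operatorname{dist}(x,\{\pm\mathbf e\})\,d\mu_t\ge c.
$$

Section 4 gives, in every dimension, an open set of weights to which both parts apply. The ratio $\Delta_-/\Delta(\mathbf e)$ can be made arbitrarily close to one. Letting $\theta\uparrow1$ slowly in (i) gives the following consequence.

**Corollary 3.6.** *In the setting of Theorem 3.5, let $\beta=\gamma\log N$ with $\gamma>1/\Delta_-$. At a depth $(1-o(1))\kappa^{-1}\log N$, all but $o(N)$ tokens give $1-o(1)$ of their attention to one set of $N^{o(1)}$ tokens.*

By (2.1), this is impossible at any depth if $\gamma<1/(2\|M\|)$.

### 3.3 The Sliding Phase

Let $\alpha_\pm$ be the $\rho_0$-masses of the basins of $\pm\mathbf e$ under $\Phi$.

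**Theorem 3.7.** *For $d=2$ there is a nonempty open set of weights with the following properties. The matrix $V$ has a top unit eigenvector $\mathbf f\ne\pm\mathbf e$, and $\Delta$ increases strictly along the short arc from $\mathbf e$ to $\mathbf f$. Under Assumption 1 and (R), if $0<\kappa s<\min\{\Delta(\mathbf f),\liminf\log N/\beta\}$, then*

$$
\mu_{s\beta}\to\alpha_+\delta_{x(s)}+\alpha_-\delta_{-x(s)},
$$

*where $x(s)$ is the point of that arc determined by*

$$
\Delta(x(s))=\max\{\Delta(\mathbf e),\kappa s\}.
$$

The clusters rest at $\pm\mathbf e$ until time $\Delta(\mathbf e)\beta/\kappa$. They then move so that the weight $e^{-\beta\Delta(x)}$ they give to themselves balances the remaining mass $e^{-\kappa t}$ in transit.

## 4 Examples

Every invertible pair $(A,M)$ is realized by $Q=M$, $K=I$, $V=AM^{-1}$. The properties below persist under small perturbations. By Lemma 3.1, each scenario therefore yields a nonempty open set of weights that also satisfies Assumption 2.

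**Scenario 1 (any dimension).** Let $A$ be symmetric with distinct nonzero eigenvalues. Set $M\mathbf r=\Lambda\mathbf r$, $M\mathbf e=\mathbf e+\mathbf r$, and $M=I$ on $\{\mathbf e,\mathbf r\}^\perp$. Fix $0<b<1/2$ and let $\Omega=\{|\langle\mathbf r,x\rangle|>b\}$.

The field $-\chi$ points strictly into $\Omega$ on its boundary, because

$$
\langle\mathbf r,\chi(x)\rangle=(\lambda-\langle x,Ax\rangle)\langle\mathbf r,x\rangle/a(x).
$$

We have $Mx=\Lambda\langle\mathbf r,x\rangle\mathbf r+O(1)$. For large $\Lambda$, the set $\Omega$ is therefore a reservoir containing $T\mathbf e$, with

$$
\Delta_\Omega^*\ge\Lambda b(1-b)-O(1),\qquad \Delta(\mathbf e)=\sqrt2-1,\qquad \Delta_-=\sqrt2-b-\sqrt{1-b^2}.
$$

A point $u(\mathbf e+\mathbf r)$ in the convex hull of $Y$ would satisfy $|u|\le b$ and $2u\ge1$, which is impossible. Both parts of Theorem 3.5 apply, and $\Delta_-\to\Delta(\mathbf e)$ as $b\to0$.

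**Scenario 2 (the circle).** Take

$$
A=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad M=\begin{pmatrix}1&0\\1&\Lambda\end{pmatrix},\qquad V=\begin{pmatrix}1&0\\1/\Lambda&-1/\Lambda\end{pmatrix}.
$$

Identify points with angles, so that $\mathbf e=0$, $\mathbf r=\pi/2$ and $\tan\mathbf f=1/(\Lambda+1)$. Put $b=3\pi/4$. For large $\Lambda$:

- **(P1)** $T'>0$, $T[\mathbf e,b]\subset(0.7,2)$, and $a'>0$ on $[\mathbf e,0.1]$.
- **(P2)** $\Delta'>0$ on $[\mathbf e,\mathbf f]$, and $\Delta(\mathbf f)<1.3$.
- **(P3)** $g(x,b)>1.3$ for $x\in[\mathbf e,b]$, and $g(x,z)>1.3$ for $x\in[0.1,b]$, $z\in[\mathbf e,\mathbf f]$.
- **(P4)** The map $y\mapsto Vy/|Vy|$ reverses orientation, fixes $\mathbf f$, and sends $\mathbf e$ into $(\mathbf f,0.1)$.

Properties (P1) and (P4) are read off the matrices. For the others, write $Mx=\cos x\,(1,p)$ on $[0,0.1]$, with $p=1+\Lambda\tan x$. On $[\mathbf e,\mathbf f]$ we have $1\le p<2$ and $\Delta'=\Lambda p/\sqrt{1+p^2}+O(1)$, while $\Delta(\mathbf f)\to\sqrt5-1$. This gives (P2). On $[0,0.1]$,

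$$
g(x,b)=\cos x\Big(\sqrt{1+p^2}-\frac{p-1}{\sqrt2}\Big)\ge\sqrt2\cos x>1.3.
$$

On $[0.1,b]$ we have $a\to\infty$ and $Tx\to\pi/2$ uniformly as $\Lambda\to\infty$. This completes (P3).

## 5 Conclusions

For generic weights, alignment is followed by a phase in which the bulk of the tokens stays on $E_{\max}$ while attention steadily concentrates. The rate is set by the repelling end of the spectrum of $VK^\top Q$. This gives a dynamical source of attention sinks and of the scaling $\beta\asymp\log N$ in fixed dimension.

Several questions remain open. We prove a lifetime linear in $\beta$ only in the presence of a reservoir. When $\dim E_{\min}=2$ we prove only a superlogarithmic lifetime. We do not describe the dynamics after the tokens in transit run out. Finally, the model has one head, shared weights and no MLP, and we make no claim about sinks in trained networks.

## A Proofs of the depletion phase

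Throughout the appendices, $n=d-1$ and

$$
\epsilon=\beta^{-1/2},\qquad\delta=\beta^{-1/8},\qquad\eta=\beta^{-1/(16d)},\qquad\Theta(x)=(h(Tx)+\delta)^{-1/d}.
$$

Thus $\epsilon=\delta^4$, $\delta=\eta^{2d}$ and $\frac12\le\Theta\le\eta^{-2}$.

Let $X_{t,s}$ be the flow of $v$ from time $t$ to time $s$, and put $\rho_t=(X_{0,t})_\#\rho_0$. For finite $N$, this is a density carried passively by the field of the tokens. For $N=\infty$ it equals $\mu_t$. Given a query $x$, we rescale keys by $\xi=(y-Tx)/\epsilon$, so that $\beta g(x,y)=a(x)|\xi|^2/2$.

### A.1 The limiting flow

**Lemma A.1.** *There are $\tau_0,h_0>0$ such that, for $\Psi=\Phi_{-\tau_0}$ and every sufficiently small metric neighborhood $U$ of $\Sigma$:*

1. *If $0<h(y)\le h_0$, then $J:=h(\Psi y)/h(y)\ge4$ and $|\nabla\Psi(y)|\le J^2/8$.*
2. *As $\tau\to\infty$, $\Phi_{-\tau}y$ approaches $\Sigma$ uniformly on compact subsets of $\{h>0\}$. On $U$, the map $\Psi$ divides the distance to $\Sigma$ by at least $4$, and $|\nabla\Phi_{-\tau}|\le C(1+\tau)$. If $\dim E_{\min}=1$, then $|\nabla\Psi|\le1/4$ on $U$.*
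3. *For all $y$ and $u>0$, the set $\{\tau\in[0,1]:h(T\Phi_{-\tau}y)\le u\}$ has measure at most $Cu^{1/n}$. Consequently $\int_0^1\Theta(\Phi_{-\tau}y)\,d\tau\le C$.*

*Proof.* The matrices $G_\sigma=e^{-\sigma(A-\lambda)}$, $\sigma\ge0$, are bounded, preserve $h$, and satisfy $\|G_\sigma(I-\pi)\|\le Ce^{-c\sigma}$. The flow is

$$
\Phi_{-\tau}y=\frac{G_\sigma y}{|G_\sigma y|},\qquad \tau=\int_0^\sigma a\Big(\frac{G_uy}{|G_uy|}\Big)du\asymp\sigma .
$$

Put $J=1/|G_\sigma y|=h(\Phi_{-\tau}y)/h(y)$. For $u\le\sigma$ we have $|G_\sigma y|\le C|G_uy|$, so the map $y\mapsto G_uy/|G_uy|$ has derivative at most $CJ$. Implicit differentiation gives $|\nabla_y\sigma|\le C\tau J$. Hence

$$
|\nabla\Phi_{-\tau}|\le C(1+\tau)J.
$$

If $h(y)\le e^{-c\tau}$, then $J\ge e^{c\tau}/C$. This proves 1 for large $\tau_0$.

Statement 2 follows from the same formulas, together with

$$
\operatorname{dist}(\Phi_{-\tau}y,\Sigma)\le Ce^{-c\tau}\operatorname{dist}(y,\Sigma)/h(y).
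$$

When $\dim E_{\min}=1$, the eigenvalues of $\nabla\chi(\pm\mathbf r)$ are $(\lambda_j-\lambda)/a(\mathbf r)$, where $\lambda_j$ runs over the other eigenvalues of $A$. They have positive real parts, which gives the last claim of 2.

For 3, note that $h(T\Phi_{-\tau}y)\asymp|\pi Me^{-\sigma A}y|$ for $\tau\le1$. By Assumption 2(b) and compactness, the range of $\sigma$ splits into boundedly many intervals. On each, some derivative of order at most $n$ of some component of $\pi Me^{-\sigma A}y$ has modulus at least $c$. Now use the sublevel estimate: if $|\phi^{(j)}|\ge c$ on an interval and $j\ge1$, then $|\{|\phi|\le u\}|\le C_j(u/c)^{1/j}$ there [5]. The integral bound follows because $1/d<1/n$. ∎

### A.2 A law of large numbers for rare tokens

Let $\psi_x(y)$ denote either $(1-|\xi|)_+$, or $P(\xi)e^{-a(x)|\xi|^2/2}$ with $P$ a monomial of degree at most $3$.

**Lemma A.2.** *There is $C_0$ such that, for $\beta\ge2$ and $3\le N<\infty$, with probability at least $1-1/N$,*

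$$
\Big|\int\psi_x\,d\mu_t-\int\psi_x\rho_t\Big|\le\epsilon\int|\psi_x|\rho_t+\frac{(\beta\log N)^{C_0}}N\tag{A.1}
$$

*for all $t\le\kappa^{-1}\log N$, all $x$, and all these functions.*

*Proof.* The flow depends on the sample, so we take a union bound over all flows that $N$ tokens can generate.

Add one passive particle to an arbitrary configuration. Complex perturbations of all positions, of size at most $c/\beta$, change each exponent in (SA) by at most $1/2$. Each denominator then remains comparable to the sum of the moduli of its terms. The right-hand side of the system is therefore holomorphic and bounded by $C$ in the supremum norm, uniformly in $N$.

By Picard iteration, $(s,y)\mapsto X_{t,t+s}(y)$ is holomorphic and bounded by $C$ on a polydisc of radius $c'/\beta$ around each point of $\{0\}\times\mathbb S$.

Divide time into $O(\beta\log N)$ steps, and cover $\mathbb S$ by $O(\beta^n)$ balls, both of size $c'/(2\beta)$. On each piece, truncate the Taylor series at degree $O(\ell)$ and round its normalized coefficients. This describes the step map to accuracy $e^{-\ell}$ using $O(\ell^{d+2})$ bits.

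The step maps are $C$-Lipschitz. Taking $\ell=C\beta\log N$, two configurations with the same description therefore have flows $X_{0,t}$ within $1/(N\beta)$ of each other at all times considered.

Choose one flow for each description, and nets of mesh $1/(N\beta)$ in $t$ and $x$. We obtain a deterministic family $\mathcal F$ of uniformly bounded functions with $\log|\mathcal F|\le(\beta\log N)^C$. Every possible $\psi_x\circ X_{0,t}$ is within $C/N$ of a member.

For $\phi\in\mathcal F$, the variance under $\rho_0$ is at most $C\int|\phi|\rho_0$. Bernstein's inequality gives, with probability at least $1-2e^{-u}$,

$$
\Big|\int\phi\,d\mu_0-\int\phi\rho_0\Big|\le\epsilon\int|\phi|\rho_0+\frac{Cu}{\epsilon N}.
$$

Take $u=\log(2N|\mathcal F|)$. Since $\mu_t$ and $\rho_t$ are images of $\mu_0$ and $\rho_0$ under the same map, (A.1) follows. ∎

From now on we work on this event. For $N=\infty$, the left side of (A.1) is zero.

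### A.3 Bounds on the vector field

Let $\gamma_x$ be the centered Gaussian on $(Tx)^\perp$ with covariance $P_{Tx}/a(x)$. We compare the first three cumulants of $\xi$ under $\nu_{t,x}$ with those of $\gamma_x$:

$$
D_t(x)=(D^{(1)},D^{(2)},D^{(3)})=\Big(\mathbb E\xi,\ \operatorname{Cov}\xi-\frac{P_{Tx}}{a(x)},\ \mathbb E(\xi-\mathbb E\xi)^{\otimes3}\Big).
$$

The mean $\bar y(x)=\int y\,d\nu_{t,x}$ is defined for all $x\in\mathbb R^d$. Differentiation gives

$$
\bar y-Tx=\epsilon D^{(1)},\qquad\nabla(\bar y-T)=D^{(2)}M,\qquad\nabla^2\bar y=\epsilon^{-1}D^{(3)}[M\cdot,M\cdot].
$$

Put $w=v-\chi=P_xV(\bar y-Tx)$ and $q=\operatorname{div}w$. Then

$$
|w|\le C\epsilon|D|,\quad|\nabla w|\le C|D|,\quad|\nabla q|\le C+\frac{C|D|}\epsilon,\quad q=L_xD+O(\epsilon|D|),\tag{A.2}
$$

where $L_xD=\operatorname{tr}(P_xVD^{(2)}MP_x)$.

If $\gamma_x$ is multiplied by $1+F$ and renormalized, its first three cumulants change, to first order, by $\int\mathrm{He}_x(\zeta)F(\zeta)\,\gamma_x(d\zeta)$. Here $\mathrm{He}_x$ is a vector of Hermite polynomials of degree at most $3$. It depends continuously on $x$ and has mean zero under $\gamma_x$.

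### A.4 The averaging lemma

For $\zeta\perp Tx$, put $y_x(\zeta)=(Tx+\epsilon\zeta)/|Tx+\epsilon\zeta|$. For $R\ge1$, define

$$
(\mathcal Ku)(t,x)=-\int_0^R\!\!\int\mathrm{He}_x(\zeta)\,(Lu)\big(t-\tau,\Phi_{-\tau}y_x(\zeta)\big)\,\gamma_x(d\zeta)\,d\tau,
$$

where $(Lu)(t,x)=L_xu(t,x)$. By Lemma A.1(3),

$$
\|\mathcal Ku\|_\infty\le CR\,\|u/\Theta\|_\infty.\tag{A.3}
$$

**Lemma A.3.** *Let $m=2d^2+1$. For each fixed $R$, the norm of $\mathcal K^m$ on bounded Borel functions tends to zero as $\epsilon\to0$.*

*Proof.* Let $z_1,\dots,z_m$ be independent standard Gaussians in $\mathbb R^d$. Define recursively

$$
x_0=x,\qquad\zeta_j=a(x_{j-1})^{-1/2}P_{Tx_{j-1}}z_j,\qquad x_j=\Phi_{-\tau_j}y_{x_{j-1}}(\zeta_j).
$$

Set $\Gamma_{\epsilon,x,z}(\tau)=(\sum_j\tau_j,x_m)\in\mathbb R\times\mathbb S$. Then $\mathcal K^mu(t,x)=\int k_{\epsilon,x}(ds,dy)\,u(t-s,y)$, where

$$
k_{\epsilon,x}=\mathbb E_z\,(\Gamma_{\epsilon,x,z})_\#\big(B\,1_{[0,R]^m}d\tau\big),\qquad B=(-1)^m\prod_{j=1}^m\mathrm{He}_{x_{j-1}}(\zeta_j)L_{x_j}.
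$$

At $\epsilon=0$ the points $x_j$ do not depend on $z$, and $\mathbb E_zB=0$. Hence $k_{0,x}=0$. We show that $k_{\epsilon,x}$ is continuous in total variation at $\epsilon=0$.

*Step 1: for every $x$, the map $\Gamma_{0,x}$ is a submersion almost everywhere.* It is real analytic on $\mathbb R^m$, so one point of full rank suffices. The pullback of $\chi$ by $T^j$ is

$$
\chi_j(y)=\frac{P_yM^{-j}AM^jy}{a(T^jy)}.
$$

At $\tau_1=\dots=\tau_l=0$, with $y=Tx_0$, we have $\partial_{\tau_{j+1}}x_l=-\nabla T^{l-1}(y)\chi_j(y)$ for $0\le j<l$. By Assumption 2(c), the possible values of $x_{d^2}$ contain an open set. We may therefore place $y=Tx_{d^2}$ in any prescribed dense set, and take the remaining $d^2+1$ times equal to zero.

It remains to show that, for a dense set of $y$, the vectors $(1,-\chi_j(y))$, $0\le j\le d^2$, span $\mathbb R\times y^\perp$. Their spatial parts span $y^\perp$, so we need only produce the time direction.

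Let $\sum_jc_jX^j$ be the characteristic polynomial of the operator of conjugation $S\mapsto M^{-1}SM$. It has $c_0\ne0$. By Cayley–Hamilton,

$$
\sum_{j=0}^{d^2}c_j\,a(T^jy)\,(1,-\chi_j(y))=(\Xi(y),0),\qquad\Xi(y)=\sum_{j=0}^{d^2}c_j\frac{|M^{j+1}y|}{|M^jy|}.
$$

The analytic function $\Xi$ is not identically zero. Indeed, by Assumption 2(d), there is a plane on which none of the forms $|M^jy|^2$, $1\le j\le d^2+1$, is proportional to $|y|^2$. Write $y=e_1+ue_2$ in an orthonormal basis of this plane. Among these quadratic polynomials in $u$, only $|y|^2=1+u^2$ vanishes at $u=i$. Continue $\Xi$ along a path to $i$ that avoids the other zeros. The term $j=0$ is unbounded and all others remain bounded.

Thus $\Xi\ne0$ on a dense set, which proves Step 1.

*Step 2: continuity.* Let $\epsilon_l\to0$ and $x^l\to x$, and fix $z$. The corresponding maps $\Gamma_l$ converge to $\Gamma_{0,x}$ in $C^1$, and the weights $B_l$ converge uniformly.

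Near a regular point, add $m-d$ coordinate functions to complete $\Gamma_{0,x}$ to a diffeomorphism. The same functions complete $\Gamma_l$ for large $l$. For a cutoff $\phi$ supported there, the change of variables formula shows that $(\Gamma_l)_\#(\phi B_l\,d\tau)$ converges in total variation.

By Step 1, finitely many such cutoffs sum to one outside a subset of $[0,R]^m$ of arbitrarily small measure. So the full pushforwards converge in total variation. Since $|B_l|\le C(1+|z|)^{3m}$, we can integrate in $z$ and obtain $\|k_{\epsilon_l,x^l}\|_{TV}\to0$. Compactness of $\mathbb S$ gives uniformity in $x$. ∎

### A.5 The continuation argument

Set $\omega=0$ if $\dim E_{\min}=1$, and $\omega=1/(32dk)$ otherwise. Let $\eta_t=\eta e^{\omega(t-\bar t)}$. On $[0,\bar t]$ we have $\eta^{3/2}\le\eta_t\le\eta$, and $\eta t\le1$ for large $\beta$.

**Proposition A.4.** *For a suitable $C_*$ and all large $\beta$, $|D_t|\le\eta_t\Theta$ for $0\le t\le t_*$.*

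*Proof.* By continuity, it suffices to assume the bound on $[0,t)$ and prove it at time $t$ with a factor $1/2$. For $t=0$ the hypothesis is empty.

*Step 1: trajectories.* The hypothesis and (A.2) give $|w|\le C\epsilon/\eta=o(\delta)$. On bounded time intervals, trajectories of $v$ therefore stay within $\delta$ of those of $\chi$, and $\Theta$ is comparable along the two. By Lemma A.1(3), every trajectory $X_s$ of $v$ satisfies

$$
\int_I|D_s(X_s)|\,ds\le C\eta_{\max I}\tag{A.4}
$$

on every interval $I\subset[0,t]$ of length at most one. Grönwall's lemma gives, for $s\le t$ and $\tau\le R\wedge s$,

$$
|X_{s,s-\tau}-\Phi_{-\tau}|\le C_R\epsilon\eta,\qquad|\nabla X_{s,s-\tau}-\nabla\Phi_{-\tau}|\le C_R\eta.\tag{A.5}
$$

Let $h(y)\ge\epsilon$ and $y_j=X_{t,t-j\tau_0}(y)$. While $h(y_j)\le h_0$, Lemma A.1(1) and (A.5) show that a step multiplies $h$ by at least $J/2\ge2$. Its derivative is at most $J^2/4\le(h(y_{j+1})/h(y_j))^2$.

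The trajectory therefore reaches $\{h>h_0\}$, and then $U$, within time $C\log(2/h(y))$. The accumulated derivative is at most $Ch(y)^{-2}$. Inside $U$,

$$
\operatorname{dist}(y_{j+1},\Sigma)\le\tfrac14\operatorname{dist}(y_j,\Sigma)+C\epsilon\eta .
$$

Hence, for sufficiently small $c$ and all $\tau\le t$,

$$
\operatorname{dist}(X_{t,t-\tau}y,\Sigma)\le Ch(y)^{-1}e^{-c\tau}+C\epsilon\eta.\tag{A.6}
$$

If $\dim E_{\min}=1$, each step in $U$ has derivative at most $1/2$. Otherwise, use steps in $U$ whose length $\tau_1$ is a multiple of $\tau_0$ with $C(1+\tau_1)+1\le e^{\omega\tau_1/2}$. In both cases,

$$
|\nabla X_{t,t-\tau}(y)|\le Ch(y)^{-3}e^{(\omega-c)\tau}.\tag{A.7}
$$

The constants in (A.7), and in estimates that use it, may depend on $k$. Those in (A.6), (A.8) and (A.10) do not.

*Step 2: the density.* We have

$$
\log\rho_t(y)=\log\rho_0(X_{t,0}y)-\int_0^t(\operatorname{div}\chi+q_{t-\tau})(X_{t,t-\tau}y)\,d\tau,
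$$

and

$$
\operatorname{div}\chi=\frac{\operatorname{tr}A-d\langle x,Ax\rangle}{a(x)}-\chi\cdot\nabla\log a .
$$

Along $\Sigma$, the $\sigma$-average of $\langle x,Ax\rangle$ is $\lambda$, so the time average of $\operatorname{div}\chi$ is $\kappa$. Since $\Sigma$ consists of two fixed points or one periodic orbit, there is a smooth function $\phi$ on $\mathbb S$ with $\operatorname{div}\chi-\kappa=\chi\cdot\nabla\phi$ on $\Sigma$. It follows that

$$
|\operatorname{div}\chi-\kappa-v\cdot\nabla\phi|\le C\operatorname{dist}(\cdot,\Sigma)+C|w|.
$$

Integrate, using (A.4), (A.6) and the boundedness of the distance. For $h(y)\ge\epsilon$ this gives

$$
|\log\rho_t(y)+\kappa t|\le C\log(2/h(y))+C\eta t.\tag{A.8}
$$

For $R\ge1$, separate the contribution of the recent past:

$$
u^R(y)=-\int_0^{R\wedge t}q_{t-\tau}(X_{t,t-\tau}y)\,d\tau,\qquad|u^R|\le CR\eta_t.
$$

By (A.2) and (A.4), the integral of $|\nabla q|$ over a unit interval at lag $\tau$ is at most $C\eta_te^{-\omega\tau}/\epsilon$. Differentiate the remaining terms, using (A.7) and $e^{\omega t}\le\eta^{-1/2}$. Almost everywhere on $\{h\ge\epsilon\}$,

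$$
|\nabla(\log\rho_t-u^R)|\le Ch^{-3}\big(\eta^{-1/2}+e^{-cR}\eta_t/\epsilon\big).\tag{A.9}
$$

*Step 3: a bound for all queries.* Every ball of radius $C\epsilon$ contains a set of measure $c\epsilon^n$ on which $h\ge\epsilon$. By (A.8),

$$
\bar Z_t(x):=\int e^{-\beta g(x,\cdot)}\rho_t\ge\beta^{-C_1}e^{-\kappa t}.
$$

Choose $C_*=C_0+C_1+1$. The additive error in (A.1) is then at most $\epsilon\beta^{-C_1}e^{-\kappa t}\le\epsilon\bar Z_t(x)$. In particular $Z_t\ge\bar Z_t/2$.

Since $\int e^{a|\xi|^2/2}d\nu_{t,x}=1/Z_t(x)$, Markov's inequality gives

$$
\nu_{t,x}(|\xi|>u)\le\beta^Ce^{\kappa t-cu^2}.\tag{A.10}
$$

Thus $\mathbb E|\xi|^j\le C(t+\log\beta)^{j/2}$ for $j\le3$, and $|D_t|\le C(t+\log\beta)^{3/2}$.

If $h(Tx)<\delta$, this bound is $o(\eta_t\Theta(x))$. Indeed, $\eta_t\Theta(x)\ge c\beta^{1/(16d)}$ when $\omega=0$, while $\bar t^{3/2}=\beta^{1/(20d)}$. In the other case $\eta_t\Theta(x)\ge c\eta^{-1/2}$ and $\bar t=k\log\beta$.

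*Step 4: linearization.* Let $h=h(Tx)\ge\delta$. In the cap of radius $\delta/2$ around $Tx$, put

$$
F(\zeta)=\log\rho_t(y_x(\zeta))-\log\rho_t(Tx),
$$

and set $F=0$ outside. Apply (A.9) with $R=C\log(2/h)$, chosen so that $h^{-3}e^{-cR}\le1$. Since $\epsilon\delta^{-3}\eta^{-1/2}=o(\eta_t)$,

$$
|F(\zeta)|\le C\eta_t\big(\log(2/h)+|\zeta|\big).
$$

The complement of the cap contributes at most $C\epsilon^{-3}e^{-c\beta\delta^2}\le\epsilon\bar Z_t(x)$ to each moment integral. Within the cap, $\xi=\zeta+O(\epsilon|\zeta|^2)$, and the surface measure is $\epsilon^n(1+O(\epsilon^2|\zeta|^2))d\zeta$.

Expand $e^F$ and use (A.1). For monomials $P$ of degree at most $3$,

$$
\int P(\xi)e^{-a|\xi|^2/2}d\mu_t=\Big(\frac{2\pi}{a\beta}\Big)^{n/2}\rho_t(Tx)\Big[\int P(1+F)\,d\gamma_x+O(\eta_t^2\log^2\beta)\Big].\tag{A.11}
$$

Passing from moments to cumulants gives

$$
D_t(x)=\int\mathrm{He}_xF\,d\gamma_x+o(\eta_t),\qquad|D_t(x)|\le C\eta_t\log(2/h).\tag{A.12}
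$$

*Step 5: iteration.* Fix $R\ge1$. Extend $D$ by zero to negative times, and put $\mathcal E=D-\mathcal KD$. In this step, $o(\cdot)$ refers to $\beta\to\infty$ with $R$ fixed.

Suppose $h\ge\delta$. We make three replacements in (A.12).

- Replace $F(\zeta)$ by $u^R(y_x(\zeta))$. Since $\mathrm{He}_x$ has mean zero, (A.9) bounds the error by $C\eta_th^{-3}e^{-cR}+o(\eta_t)$.
- Replace $X_{t,t-\tau}$ by $\Phi_{-\tau}$ in $u^R$. By (A.2), (A.5) and Lemma A.1(3), the error is at most $C_R\epsilon\eta(1+\eta_t/\epsilon)=o(\eta_t)$.
- Replace $q$ by $LD$. The error is $O(R\epsilon\eta_t)$.

The result is $\mathcal KD$. Together with the direct bounds (A.3) and (A.12), we have

$$
|\mathcal E_t(x)|\le C\eta_t\min\big\{h^{-3}e^{-cR},\ R+\log(2/h)\big\}+o(\eta_t).
$$

Use the first term if $h\ge e^{-cR/6}$. Otherwise, use

$$
R+\log(2/h)\le Ch^{-1/(2d)}\le Ce^{-cR/(12d)}\Theta(x).
$$

For $h<\delta$, use Step 3 and (A.3). The same reasoning applies at all earlier times. Hence, on $(-\infty,t]\times\mathbb S$,

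$$
|\mathcal E|\le(Ce^{-c'R}+o(1))\,\eta_t\Theta .
$$

Now iterate the identity $D=\mathcal KD+\mathcal E$:

$$
D=\mathcal K^m(\mathcal KD)+\sum_{j=0}^m\mathcal K^j\mathcal E.
$$

By (A.3) and Lemma A.3,

$$
|D_t|\le\big(CR^me^{-c'R}+o(1)\big)\eta_t\Theta .
$$

Choose $R$ so that the first term is at most $1/4$, and then take $\beta$ large. ∎

### A.6 Proofs of Theorem 3.2 and Corollary 3.3

All the estimates above now hold on $[0,t_*]$. Statement (i) follows from $|w|\le C\epsilon\,\mathbb E|\xi|$ and (A.10).

For (ii), use the identity

$$
H_t(x)=\log N+\log Z_t(x)+\tfrac12a(x)\,\mathbb E|\xi|^2,\tag{A.13}
$$

together with (A.11) and (A.8).

For (iii), cover $\{h\ge\delta\}$ by $C\epsilon^{-n}$ balls of radius $\epsilon/2$. Apply (A.1) to $(1-|\xi|)_+$ and use (A.8). This gives $|\mathcal S_t|\le\beta^CNe^{-\kappa t}$.

The set $\{h=0\}$ is invariant under $\Phi$. By (A.5), tokens outside $\mathcal S_t$ therefore have $h\le C_2\delta$ throughout $[t,t+1]$. If $h(Tx_i(s))\ge(C_2+1)\delta$, these tokens are at distance at least $\delta$ from $Tx_i(s)$. By (A.10), their total weight is then at most $\eta$. By Lemma A.1(3) and (A.5), the remaining times $s$ have measure at most $C\delta^{1/n}\le C\eta$. This proves the theorem.

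For the corollary, (i), Grönwall's lemma and the law of large numbers give $W_1(\mu_t,\bar\mu_t)\to0$ on bounded time intervals.

Write $x=x'+x''$, where $x'\in E_{\max}$ and $x''$ lies in the complementary spectral subspace. Put $\vartheta(x)=|x''|/|x'|$. For some fixed $\tau$, the map $\Phi_\tau$ at least halves $\vartheta$. On a small set $\{\vartheta\le c\}$, we thus have

$$
\vartheta(X_{t,t+\tau}x)\le\tfrac12\vartheta(x)+o(1).
$$

Almost every limiting trajectory enters this set. After a fixed time it therefore contains an arbitrarily large fraction of the mass, which then stays close to $E_{\max}$ and approaches it up to $o(1)$. If $\dim E_{\max}=1$, this mass cannot pass between the two components. Both claims follow. ∎

## B Proofs of the linear lifetime

Here $\dim E_{\min}=1$, so $\omega=0$ and $\eta_t=\eta$. Constants may depend on the sets involved.

**Proposition B.1.** *Assume (R) and Assumptions 1 and 2. Let $\Omega$ be a reservoir, and suppose that*

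$$
\limsup\kappa t_\beta/\beta<\Delta'<\Delta_\Omega^*,\qquad\limsup\kappa t_\beta/\log N<1.
$$

*On the event of Lemma A.2, for large $\beta$ and all $t\le t_\beta$:*

*(a) Every fixed ball $B$ with $\overline B\subset\Omega$ has $\mu_t(B)=e^{-\kappa t+O(\log\beta+\eta t)}$.*

*(b) If $\Delta_\Omega(x)\ge\Delta'$, then $|D_t(x)|\le C\eta$ and $Z_t(x)=e^{-\kappa t+O(\log\beta+\eta t)}$.*

*Proof.* The compact set $\mathcal Q=\{\Delta_\Omega\ge\Delta'\}$ contains $\overline\Omega$. Choose a compact set $\Omega'\subset\Omega$, containing $B$, so large that

$$
g(x,y)\ge\kappa t_\beta/\beta+c\qquad\text{for }x\in\mathcal Q,\ y\notin\Omega'.\tag{B.1}
$$

Let $\Omega''\subset\Omega$ be a compact neighborhood of $\Omega'$. We repeat the proof of Proposition A.4, assuming $|D_s|\le\eta\Theta$ for $s<t$ only on $\overline\Omega$. There $\Theta\asymp1$.

*Steps 1 and 2.* Take $\overline U\subset\Omega$. Limiting backward trajectories from $\Omega''\cup\overline U$ stay in a compact subset of $\Omega$, and enter $U$ in bounded time. As long as a true backward trajectory remains in $\Omega$, (A.5) applies to it. Those starting in $\Omega''$ therefore reach $U$, return to it after each step, and never leave $\Omega$.

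Hence (A.8) and (A.9) hold on $\Omega''$, where $h\ge c$. By (R) and the condition on $t_\beta$, the additive error in (A.1) is at most $N^{-c}e^{-\kappa t-C\eta t}$. Applying (A.1) to $(1-|\xi|)_+$ gives (a).

*Steps 3 and 4.* For $x\in\mathcal Q$ we have $h(Tx)\ge c$ and $\bar Z_t(x)\ge c\epsilon^ne^{-\kappa t-C\eta t}$. Use a cap of small fixed radius around $Tx$, contained in $\Omega'$.

The rest of the sphere contributes to each moment integral at most

$$
\beta^Ce^{-c\beta+C\eta t}\,\bar Z_t(x).
$$

On $\Omega'$ this follows from (A.8). Outside $\Omega'$ it follows from (B.1), since the total mass is one. Because $\eta t=o(\beta)$, this contribution is negligible. Thus (A.11) and (A.12) hold on $\mathcal Q$, which gives (b).

*Step 5.* Set $D=0$ outside $\overline\Omega$. As before, $D=1_{\overline\Omega}(\mathcal KD+\mathcal E)$, with the same bound on $\mathcal E$.

If $x\in\overline\Omega$, then $\Phi_{-\tau}y_x(\zeta)\in\Omega$ unless $|\zeta|\ge c/\epsilon$. Therefore $(1_{\overline\Omega}\mathcal K)^m=1_{\overline\Omega}\mathcal K^m+o(1)$ in operator norm. Lemma A.3 closes the continuation argument. ∎

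*Proof of Theorem 3.5(i).* Apply Proposition B.1 with $\theta\Delta_-<\Delta'<\Delta_-$. The set $\mathcal Q$ is a neighborhood of $\pm\mathbf e$, and $|v-\chi|\le C\epsilon\eta$ on it.

On bounded time intervals, Theorem 3.2 applies. After that, the proof of Corollary 3.3 uses the field only near $\pm\mathbf e$. This gives the convergence in $W_1$.

Since $\log\beta+\eta t=o(\log N)$, the entropy formula follows from (A.13) and (b). Finally, $\mathbb E|\xi|^2\le C$. Queries close to $\pm\mathbf e$ therefore give $1-o(1)$ of their attention to two small fixed balls around $\pm T\mathbf e$. By (a), these contain at most $N^{1+o(1)}e^{-\kappa t}$ tokens. ∎

*Proof of Theorem 3.5(ii).* Proposition B.1 applies up to time $s\beta+1$. Suppose that the maximum in the statement tends to zero along a sequence of realizations in the event of Lemma A.2.

Speeds are bounded, so all but $o(1)$ of the mass stays within $o(1)$ of $\mathbf e$, or of $-\mathbf e$, throughout the interval. The two signs are treated alike, so assume that at least one third stays near $\mathbf e$. Along such a trajectory $x_t$,

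$$
Z_t(x_t)\ge e^{-\beta(\Delta(\mathbf e)+o(1))}.
$$

Keys with $g(\mathbf e,y)\ge\Delta(\mathbf e)+c$ then receive vanishing attention. So does each compact subset of $\Omega$, since its mass is at most $e^{-\beta(\kappa s-o(1))}$ and $\kappa s>\Delta(\mathbf e)$. Thus $\nu_{t,x_t}$ concentrates on $Y$, uniformly over the interval.

It follows that $\dot x_t$ is within $o(1)$ of the compact convex set $P_{\mathbf e}V(\operatorname{conv}Y)$. This set does not contain $0$, because $\ker(P_{\mathbf e}V)=\mathbb RV^{-1}\mathbf e=\mathbb RM\mathbf e$. Some fixed linear functional therefore increases along $x_t$ at a rate bounded below. This contradicts $x_t\to\mathbf e$ on an interval of length one. ∎

## C Proof of the sliding phase

Take weights near Scenario 2 that satisfy Assumption 2. For $z\in(\mathbf e,\mathbf f]$, let $\Omega_z$ be the union of the arc $(z,b)$ and its antipodal arc. By (P1), it is a reservoir containing $T\mathbf e$.

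For $x\in[\mathbf e,b]$ we have $\Delta_{\Omega_z}(x)=\min\{g(x,z),g(x,b)\}$. By (P1), the function $g(x,z)=a(x)(1-\cos(Tx-z))$ increases in $x$ on $[\mathbf e,0.1]$. With (P2) and (P3), this gives

$$
\Delta_{\Omega_z}^*=\Delta(z),\qquad\Delta_{\Omega_z}(\mathbf e)=g(\mathbf e,z).
$$

Both tend to $\Delta(\mathbf e)$ as $z\downarrow\mathbf e$. Theorem 3.5(i) therefore proves Theorem 3.7 when $\kappa s<\Delta(\mathbf e)$.

Now let $\Delta(\mathbf e)\le\kappa s<\Delta(\mathbf f)$. Choose

$$
z_0<z'<x(s)<z<\mathbf f,\qquad z_0<\mathbf e,
$$

with $z_0$ so close to $\mathbf e$ that (P1)–(P4) remain true with $z_0$ in place of $\mathbf e$. Proposition B.1 applies to $\Omega_z$ up to time $s\beta$. In particular $v_t(z)=\chi(z)+o(1)<0$, so no trajectory crosses $z$ from left to right.

Take two trajectories $u_t<u_t'$ of $v$ that start in the basin of $\mathbf e$ and enclose mass arbitrarily close to $\alpha_+$. After a fixed time both lie in $(z_0,z)$. From then on, $u_t'<z$.

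Suppose that $u_t\ge z_0$. Every $y\in[u_t,u_t']$ has $g(u_t,y)\le\Delta(u_t)$, so

$$
Z_t(u_t)\ge c\,e^{-\beta\Delta(u_t)}.\tag{C.1}
$$

The attention of $u_t$ therefore concentrates on the arc $\{y:g(u_t,y)\le\Delta(u_t)\}$. This arc begins at $u_t$ and, by (P2) and (P3), ends a fixed distance before $b$.

Every fixed arc compactly contained in $(z,b)$ has mass $e^{-\kappa t+o(\beta)}$. Among such points, only those close to $Tu_t$ can receive attention. Hence $\nu_{t,u_t}$ concentrates on $[u_t,z]\cup\{Tu_t\}$, uniformly in $t$.

Up to $o(1)$, the velocity $\dot u_t$ is thus a convex combination of $\chi(u_t)$ and the velocities $P_{u_t}Vy$, $y\in[u_t,z]$. By (P4), the latter point to the right with speed at least $c$. Since also $\chi(z_0)>0$, the trajectory $u_t$ never crosses $z_0$.

Finally, suppose that $t\ge s\beta-\sqrt\beta$ and $u_t\le z'$. Then $\kappa t/\beta\ge\Delta(u_t)+c$. By (C.1), the neighborhood of $Tu_t$ also receives vanishing attention, so $\dot u_t\ge c/2$. It follows that

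$$
z'\le u_{s\beta}<u_{s\beta}'<z.
$$

Let $z',z\to x(s)$, and repeat the argument for the basin of $-\mathbf e$. This proves Theorem 3.7. ∎

## D Genericity of the assumptions

*Proof of Lemma 3.1.* All four conditions are open. For (c), this uses compactness of the sphere. The map $(Q,K,V)\mapsto(A,M)$ is a submersion on invertible matrices, so it suffices to consider almost every pair $(A,M)$.

Almost every $A$ has distinct eigenvalues, with equal real parts only for conjugate pairs. Such an $A$ satisfies (a), unless $d=2$ and its eigenvalues are not real. Fix an $A$ of this kind that satisfies (a). We show that each remaining condition fails only on a null set of $M$.

Condition (b) holds if $M^\top\ell$ is a cyclic vector for $A^\top$, where $\ell^\top$ is a nonzero row of $\pi$. This excludes only a proper algebraic set of $M$. The same is clearly true for (d).

For (c), failure at some complex $y\ne0$ is a Zariski-closed condition on invertible $M$, since projective space is complete. It suffices to find one $M$ for which there is no such $y$.

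Since $A$ is not scalar, all its off-diagonal entries are nonzero in a generic real basis. Let $M$ be diagonal in such a basis, with distinct primes on the diagonal. The ratios of distinct diagonal entries are pairwise different and different from $1$. By Vandermonde's determinant, the span of the matrices $M^{-j}AM^j$, $0\le j<d^2$, contains every off-diagonal matrix unit $E_{il}$. If $y_l\ne0$, the vectors $y$ and $E_{il}y$, $i\ne l$, span $\mathbb C^d$. ∎
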